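# LEAST SQUARES MODEL AVERAGING UNDER HETEROSKEDASTICITY AND CLUSTERING: A FAILURE OF THE JACKKNIFE, A REMEDY, AND THE EXACT LIMIT

Claude

*Autonomous unpublished manuscript*

We study averaging of possibly non-nested least squares models over the whole weight simplex. The errors are independent across known clusters and have unknown covariance within them. We assume bounded kurtosis, and that the number of models times the largest total variance of a cluster is negligible relative to the minimum averaging risk. First, we show that jackknife model averaging can be infinitely worse than the best average, even with two models, normal errors, and vanishing leverage. This disproves Theorem 2 of Zhang (2021), and we supply the missing condition. Second, we propose a feasible rule that is asymptotically optimal whenever the maximal leverage vanishes. Third, when the maximal leverage is only bounded by a constant $h\in(0,1)$, the smallest asymptotic ratio to the best averaging loss that any estimator can guarantee is exactly $(1-h)^{-2}$. A variant of our rule attains it. For nested models and $h\le 1/2$, the exact value is $(1-h)^{-1}$.

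## 1. INTRODUCTION

Since Hansen (2007), the main justification for least squares model averaging has been asymptotic optimality: estimated weights perform as well as the best infeasible weights. Zhang (2021) sought this property for non-nested models and continuous weights, with no condition on the worst candidate and with as many regressors as possible.

Much is known when the errors have a common, known variance. Let $M_n$ be the number of models and $\xi_n$ the minimum averaging risk. Following Wan, Zhang, and Zou (2010), Zhang (2021) proved that Mallows model averaging (MMA) is optimal under four moments if $M_n^2/\xi_n\to0$. Bellec (2018), Peng (2025), and Peng, Li, and Yang (2025) gave finite-sample bounds. For sub-Gaussian errors, Peng (2026) reduced the excess loss to order $M_n$.

In applications the error covariance is unknown. The usual method is then jackknife model averaging (JMA), due to Hansen and Racine (2012), or its leave-cluster-out version (Gao, Zhang, Wang, and Zou, 2016). Theorem 2 of Zhang (2021) states that JMA is also optimal without a condition on the worst candidate. We ask whether this is true, whether any method has this property, and what can be achieved when leverage does not vanish. Under a kurtosis bound and a condition that reduces to $M_n/\xi_n\to0$ in Zhang's setting, we obtain three answers.

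1. The statement about JMA is false. Averaging can cancel large biases, and the jackknife disturbs the cancellation because it rescales each model's residuals differently. Optimality is restored by a condition on the maximum selection risk whose order cannot be improved.

2. A different rule needs no such condition. It rescales the residuals of the average and inserts them into a Mallows criterion. It is optimal when the maximal leverage vanishes. If leverage is merely bounded away from one, it remains optimal when the leverage of the best average vanishes, or when the differences in leverage between models vanish.

3. If leverage is at most $h\in(0,1)$, the best loss ratio that can be guaranteed is exactly $(1-h)^{-2}$. The lower bound covers all estimators and already holds for an unknown common variance. The upper bound allows arbitrary heteroskedasticity and within-cluster correlation.

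Several earlier methods are related to ours. Liu and Okui (2013) insert squared residuals from a preliminary model into the Mallows penalty. Zhao, Zhang, and Gao (2016) insert an averaging estimator of the covariance, which is the closest precedent. Our rescaling is the one used in jackknife standard errors (MacKinnon and White, 1985; Bell and McCaffrey, 2002). Li (1987), Andrews (1991), Giraud (2008), and Anatolyev (2021) allow unknown variances but take the best single model as the benchmark.

Section 2 sets out the model. Sections 3, 4, and 5 give the three results and discuss their assumptions. Section 6 concludes, and the Appendix contains the proofs.

## 2. MODELS, AVERAGING, AND LEVERAGE

We observe
$$y=\mu+e\in\mathbb R^n,\tag{1}$$
where $\mu$ is unrestricted. The observations are divided into $G$ known clusters. The error subvectors $e_1,\dots,e_G$ are independent, with mean zero and unknown, possibly singular, covariance matrices $\Omega_1,\dots,\Omega_G$. Write $\Omega=\mathrm{var}(e)$ and $\bar\sigma^2=\max_g\mathrm{tr}(\Omega_g)>0$. Clusters of size one give the usual heteroskedastic model. Regressors are nonstochastic, all quantities may depend on $n$, and limits are taken as $n\to\infty$.

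Model $m\in\{1,\dots,M_n\}$ has projection matrix $P_{(m)}$ of rank $k_m$. Let $A_{(m)}=I-P_{(m)}$ and $\bar k=\max_mk_m$. For $w$ in
$$\mathcal W=\Big\{w\in[0,1]^{M_n}:\sum_mw_m=1\Big\},$$
put $P(w)=\sum_mw_mP_{(m)}$, $A(w)=I-P(w)$, and $\widehat\mu(w)=P(w)y$. The loss and risk are $L_n(w)=\|\widehat\mu(w)-\mu\|^2$ and $R_n(w)=\mathbb EL_n(w)$. With $w_m^0$ the $m$th vertex of $\mathcal W$, define
$$\xi_n=\inf_{w\in\mathcal W}R_n(w),\qquad \eta_n=\max_mR_n(w_m^0),\qquad L_n^*=\inf_{w\in\mathcal W}L_n(w).$$
Weights $\widehat w$ are *asymptotically optimal* if $L_n(\widehat w)/L_n^*\to1$ in probability.

Let $H_{(m)}$ be $P_{(m)}$ with every entry linking two different clusters replaced by zero. Define
$$H(w)=\sum_mw_mH_{(m)},\qquad h(w)=\|H(w)\|,\qquad \bar h=\max_m\|H_{(m)}\|,$$
where $\|\cdot\|$ is the spectral norm for matrices. We call $h(w)$ the leverage of the average and $\bar h$ the maximal leverage. For clusters of size one, $\bar h$ is the largest diagonal element of the matrices $P_{(m)}$.

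## 3. BIAS CANCELLATION AND JMA

The leave-cluster-out residual vector of model $m$ is $(I-H_{(m)})^{-1}A_{(m)}y$. The JMA weights $\widehat w_{\rm JMA}$ minimize
$$\mathcal J_n(w)=\Big\|\sum_mw_m(I-H_{(m)})^{-1}A_{(m)}y\Big\|^2\tag{2}$$
over $\mathcal W$.

**Assumption 1.** There is a constant $\kappa$ such that $\mathbb E(u^{\rm T}e_g)^4\le\kappa(u^{\rm T}\Omega_gu)^2$ for all $n$, $g$, and $u$.

**Assumption 2.** $\epsilon_n\equiv(M_n\bar\sigma^2/\xi_n)^{1/2}\to0$.

**THEOREM 1.** *(a) Let Assumptions 1 and 2 hold. Suppose that*
$$\bar h\to0,\qquad \bar\sigma^2\bar h\bar k/\xi_n\to0,\tag{3}$$
*and*
$$\bar h^2\eta_n/\xi_n\to0.\tag{4}$$
*Then $\widehat w_{\rm JMA}$ is asymptotically optimal.*

*(b) Let $y_i=1+e_i$, with independent $N(0,1)$ errors and clusters of size one. For every $c\in(0,\infty]$, there are candidate sets with $M_n=\bar k=2$, $\xi_n\to\infty$, $\bar h\to0$, and $\bar h^2\eta_n/\xi_n\to c$ such that*
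$$L_n(\widehat w_{\rm JMA})/L_n^*\to1+c/4\quad\text{in probability.}$$

Appendix A.2 contains the proof. Part (b) shows that (4) cannot be weakened to boundedness.

### 3.1. Discussion of Assumptions 1 and 2 and Condition (4)

Zhang (2021) considers clusters of size one. The four assumptions there are bounded fourth moments, $M_n^2/\xi_n\to0$, variances bounded away from zero, and (3). They imply our Assumptions 1 and 2. We need no lower bound on the variances, and Assumption 2 lets cluster sizes grow.

The example in Theorem 1(b) satisfies all four of Zhang's assumptions. Theorem 2 of that article is therefore false as stated. Its Theorem 1, on MMA, is unaffected.

The step that fails is its equation (A.33), which is attributed to the proof of Theorem 2 in Hansen and Racine (2012). It asserts that $\bar h\to0$ makes the risk of the jackknife average uniformly equivalent to $R_n(w)$. The jackknife does change each model's bias by only a fraction $O(\bar h)$. However, these changes need not cancel when the biases do. What remains can have squared norm of order $\bar h^2\eta_n$. In our example, the ratio of the two risks at equal weights tends to $1+c/4$.

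For clusters of size one, a common assumption is the balance condition of Li (1987):
$$\|H_{(m)}\|\le\Lambda k_m/n\quad\text{for all }m\text{ and a constant }\Lambda.\tag{5}$$
Under (5) and $\|\mu\|^2=O(n\bar\sigma^2)$, condition (3) implies (4). Zhang's conclusion is thus correct for balanced designs with bounded signal.

## 4. SELF-CONSISTENT MALLOWS AVERAGING

We now average first and rescale afterward. For $v\in\mathcal W$, let
$$D(v)=\{I-H(v)\}^{-1},\qquad \widetilde e(v)=D(v)A(v)y.$$
Replacing $\Omega_g$ by $\widetilde e_g(v)\widetilde e_g(v)^{\rm T}$ in the infeasible penalty $2\,\mathrm{tr}\{P(w)\Omega\}$ gives
$$\mathcal S_n(w\mid v)=\|A(w)y\|^2+2\,\widetilde e(v)^{\rm T}H(w)\widetilde e(v).\tag{6}$$
The *self-consistent Mallows averaging* (SMA) weights are any solution of
$$\widehat w_{\rm SMA}\in\arg\min_{w\in\mathcal W}\mathcal S_n(w\mid\widehat w_{\rm SMA}).\tag{7}$$
The rule has no tuning parameter.

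**Assumption 3.** There is a constant $h_0\in(0,1)$ such that $\bar h\le h_0$ for all large $n$.

A solution of (7) exists whenever $\bar h<1$. The map sending $v$ to the projection of $v-\nabla_w\mathcal S_n(w\mid v)|_{w=v}$ onto $\mathcal W$ is continuous, so it has a fixed point by Brouwer's theorem. That point solves (7) because (6) is convex in $w$. Our results hold for all solutions simultaneously.

**THEOREM 2.** *Let Assumptions 1–3 hold.*

*(a) Uniformly over $w\in\mathcal W$ with $h(w)\le1/2$,*
$$L_n(\widehat w_{\rm SMA})\le\big[\{1-h(w)\}^{-2}+O_p(\epsilon_n)\big]L_n(w).\tag{8}$$

*(b) The weights $\widehat w_{\rm SMA}$ are asymptotically optimal under either of the following conditions, both of which hold if $\bar h\to0$:*

*(i) $\max_{m,s}\|H_{(m)}-H_{(s)}\|\to0$;*

*(ii) there are nonrandom $w_n\in\mathcal W$ with $R_n(w_n)/\xi_n\to1$ and $h(w_n)\to0$.*

Appendix A.3 contains the proof. Neither $\eta_n$ nor $\bar h\bar k/\xi_n$ is restricted.

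### 4.1. Discussion of Assumption 3 and Conditions (i) and (ii)

Condition (i) permits substantial leverage from controls that all candidates share.

Condition (ii) permits large candidates that receive little weight. For example, suppose that clusters have size one, (5) holds, and all variances are at least $\underline\sigma^2>0$. A risk minimizer $w^*$ then satisfies
$$h(w^*)\le\Lambda\,\mathrm{tr}\{P(w^*)\}/n\le\Lambda\big[\mathrm{tr}\{P(w^*)^2\}/n\big]^{1/2}\le\Lambda\{\xi_n/(n\underline\sigma^2)\}^{1/2}.$$
So (ii) holds whenever $\xi_n=o(n)$, even if $\bar k$ is proportional to $n$.

Table 1 compares sufficient conditions for optimality over $\mathcal W$ with non-nested models.

**TABLE 1.** Sufficient conditions for asymptotic optimality

| | MMA: Zhang (2021) | MMA: Peng (2026) | JMA: Theorem 1 | SMA: Theorem 2 |
|---|---|---|---|---|
| Covariance | $\sigma^2I$, known | $\sigma^2I$, known | Clustered, unknown | Clustered, unknown |
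| Tails | Four moments | Sub-Gaussian | Bounded kurtosis | Bounded kurtosis |
| $M_n$ | $M_n^2=o(\xi_n)$ | $M_n\sigma^2=o(\xi_n)$ | $M_n\bar\sigma^2=o(\xi_n)$ | $M_n\bar\sigma^2=o(\xi_n)$ |
| $\eta_n$ | None | None | (4) | None |
| Leverage | None | None | (3) | Assumption 3, and (i) or (ii) |

## 5. NONVANISHING LEVERAGE AND THE EXACT LOSS RATIO

Bound (8) covers leverage up to $1/2$. For the full range, we use the reweighted criterion
$$\mathcal S_n^{\rm R}(w\mid v)=y^{\rm T}A(w)D(v)A(w)y+2\,\widetilde e(v)^{\rm T}H(w)\{I+(1-\bar h)H(v)\}\widetilde e(v).\tag{9}$$
Define $\widehat w_{\rm R}$ as in (7), with $\mathcal S_n^{\rm R}$ in place of $\mathcal S_n$. Existence follows by the same argument.

**THEOREM 3.** *Let Assumptions 1–3 hold.*

*(a) For arbitrary candidate models, $L_n(\widehat w_{\rm R})/L_n^*\le(1-\bar h)^{-2}+O_p(\epsilon_n)$.*

*(b) If the models are nested and $\bar h\le1/2$, then $L_n(\widehat w_{\rm SMA})/L_n^*\le(1-\bar h)^{-1}+O_p(\epsilon_n)$.*

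The next result is a lower bound for a given design. An *estimator* is any measurable function of $y$ and the design; it need not be an average of the candidates.

**THEOREM 4.** *Fix a sequence of candidate sets. Let $u_1,\dots,u_N$ be unit vectors supported on $N$ different clusters, where $(M_n+\min_mk_m)/N\to0$. Put*
$$\Sigma=\sum_{j=1}^Nu_ju_j^{\rm T},\qquad \alpha=\limsup_{n\to\infty}\ \min_{w\in\mathcal W}\mathrm{tr}\{A(w)^2\Sigma\}/N.$$
*For every estimator $\widehat\mu$ and every $0<\rho<1/\alpha$, there are means with $\|\mu\|^2\le2N$ and errors $e\sim N(0,\sigma_n^2\Sigma)$, with $\sigma_n^2\le1$ bounded away from zero, such that Assumptions 1 and 2 hold and*
$$\liminf_{n\to\infty}\Pr\big(\|\widehat\mu-\mu\|^2>\rho L_n^*\big)\ge1/2.$$

Say that an estimator *guarantees* $\rho$ on a class of problems if $\Pr(\|\widehat\mu-\mu\|^2>\rho L_n^*)\to0$ along every sequence in the class.

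**COROLLARY 1.** *Fix $h\in(0,1)$ and any sequence of cluster partitions with $G\to\infty$. Consider all candidate sets, means, and error distributions that satisfy Assumptions 1 and 2 and $\bar h\le h$. The infimum of the ratios that some estimator guarantees on this class is*
$$(1-h)^{-2}.$$
*If the class is restricted to nested models and $h\le1/2$, the infimum is $(1-h)^{-1}$.*

Theorem 3 is proved in Appendix A.4. Theorem 4 and Corollary 1 are proved in Appendix A.5.

### 5.1. Discussion of the Bounds

With clusters of size one, the lower bound in Corollary 1 uses $\Sigma=I$. Thus, in the worst case, unknown heteroskedasticity costs no more than an unknown common variance. Under Assumption 2, clustering affects the constant only through the definition of leverage.

The obstruction is not confined to special designs. Suppose that the diagonal blocks of one model have norm at least $h-o(1)$ in $N$ clusters, where $M_n+\min_mk_m=o(N)$. Taking the $u_j$ to be leading eigenvectors of these blocks gives $\alpha\le1-h$. No estimator then guarantees a ratio below $(1-h)^{-1}$. If the models are also nested and $\bar h\le h\le1/2$, SMA attains the exact constant for that particular design.

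We can also say how many regressors may be allowed. Take clusters of size one and any design satisfying (5) and $M_n+\min_mk_m=o(n)$. Weights that are asymptotically optimal for all means and errors obeying Assumptions 1 and 2 exist *if and only if* $\bar k=o(n)$. Sufficiency follows from Theorem 2. For necessity, apply Theorem 4 with $\Sigma=I$ along a subsequence on which $\bar k/n$ stays away from zero.

## 6. CONCLUSIONS

JMA needs a condition on the worst candidate because rescaling residuals model by model can undo the cancellation of biases. Under Assumptions 1 and 2, rescaling the residuals of the average removes this condition and yields optimality whenever leverage vanishes. With leverage at most $h$, the best guaranteed loss ratio is $(1-h)^{-2}$.

The results concern in-sample loss and known clusters. The lower bound uses irregular mean vectors, so prior smoothness information could reduce it. We have not determined the constant for nested models when $h>1/2$, and we do not claim that the solution of (7) is unique.

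## REFERENCES

Anatolyev, S. (2021) Mallows criterion for heteroskedastic linear regressions with many regressors. *Economics Letters* 203, 109864.

Andrews, D.W.K. (1991) Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *Journal of Econometrics* 47, 359–377.

Bell, R.M. & D.F. McCaffrey (2002) Bias reduction in standard errors for linear regression with multi-stage samples. *Survey Methodology* 28, 169–181.

Bellec, P.C. (2018) Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

Boucheron, S., G. Lugosi, & P. Massart (2013) *Concentration Inequalities*. Oxford University Press.

Gao, Y., X. Zhang, S. Wang, & G. Zou (2016) Model averaging based on leave-subject-out cross-validation. *Journal of Econometrics* 192, 139–151.

Giraud, C. (2008) Mixing least-squares estimators when the variance is unknown. *Bernoulli* 14, 1089–1107.

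Hansen, B.E. (2007) Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B.E. & J.S. Racine (2012) Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

Li, K.-C. (1987) Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics* 15, 958–975.

Liu, Q. & R. Okui (2013) Heteroskedasticity-robust $C_p$ model averaging. *Econometrics Journal* 16, 463–472.

MacKinnon, J.G. & H. White (1985) Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. *Journal of Econometrics* 29, 305–325.

Mendelson, S. (2015) Learning without concentration. *Journal of the ACM* 62(3), article 21.

Oliveira, R.I. (2016) The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 1175–1194.

Peng, J. (2025) Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

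Peng, J. (2026) Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Y. Li, & Y. Yang (2025) On optimality of Mallows model averaging. *Journal of the American Statistical Association*; arXiv:2309.13239.

Rudelson, M. & R. Vershynin (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18(82), 1–9.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

Wan, A.T.K., X. Zhang, & G. Zou (2010) Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–283.

Zhang, X. (2021) A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.

Zhao, S., X. Zhang, & Y. Gao (2016) Model averaging with averaging covariance matrix. *Economics Letters* 145, 214–217.

# APPENDIXES

## A.1. NOTATION AND AUXILIARY RESULTS

We drop the subscript $n$. All weight rules and loss ratios are scale invariant, so we set $\bar\sigma=1$ in Appendixes A.1–A.4. Then $\|\Omega\|\le1$ and $M=\epsilon^2\xi$, and we may assume $M\le\xi$. Constants $C$ depend only on $\kappa$ and $h_0$, and $\|\cdot\|_F$ is the Frobenius norm. Assumption 1 and Minkowski's inequality give, for every matrix $B$,
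$$\mathbb E\|Be_g\|^4\le\kappa(\mathbb E\|Be_g\|^2)^2,\qquad\text{and in particular}\quad\mathbb E\|e_g\|^4\le\kappa.\tag{A.1}$$

Extend $P(\cdot)$ and $H(\cdot)$ linearly to $x\in\mathbb R^M$. Let $P_g(x)$ consist of the columns of $P(x)$ belonging to cluster $g$. Define
$$b(x)=-\sum_mx_mA_{(m)}\mu,\qquad d(x)=b(x)+P(x)e,\qquad z(x)=d(x)-H(x)e,$$
$$V(x)=\mathbb E\|P(x)e\|^2,\qquad R(x)=\|b(x)\|^2+V(x).$$
On $\mathcal W$, we have $d(w)=\widehat\mu(w)-\mu$, and $R(w)$ is the risk. The set
$$K=\{x\in\mathbb R^M:\|x\|_1\le1,\ R(x)\le\xi\}$$
is a symmetric convex body on which $\|P(x)\|\le1$. It contains $\{\xi/R(w)\}^{1/2}w$ for every $w\in\mathcal W$.

Choose $x^1,\dots,x^p$, with $p\le M$, that are orthonormal for the quadratic form $R$ and span $\mathbb R^M$ together with its null space. If a linear map $\ell$ vanishes on that null space, then
$$\|\ell(x)\|^2\le R(x)\sum_{l=1}^p\|\ell(x^l)\|^2.\tag{A.2}$$
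This is the Cauchy–Schwarz device of Zhang (2021). On the null space, $b(x)=0$ and $P_g(x)e_g=0$ almost surely for every $g$.

We use three published results. Here $\gamma$ is a standard normal vector independent of everything else.

**(T1)** For independent centered random vectors $Y_g$ and any seminorm, $\mathbb E\|\sum_gY_g\|\le\sqrt{2\pi}\,\mathbb E\|\sum_g\gamma_gY_g\|$ (Vershynin, 2018, Ch. 6).

**(T2)** If $f_1,\dots,f_J$ are $a$-Lipschitz, then $\mathbb E\max_jf_j(\gamma)\le\max_j\mathbb Ef_j(\gamma)+a\sqrt{2\log J}$ (Boucheron, Lugosi, and Massart, 2013, Sect. 2.5 and Thm. 5.5).

**(T3)** If $s$ is a vector of independent symmetric signs, then for every matrix $B\ne0$ and vector $u$,
$$\Pr(\|Bs-u\|<\|B\|_F/2)\le2\exp(-c_0\|B\|_F^2/\|B\|^2),$$
where $c_0>0$ is absolute (Rudelson and Vershynin, 2013, Cor. 2.4).

**LEMMA A.1.** *Under Assumption 1, if $\|B'\|\le1$, then*
$$\mathrm{var}\{(Be)^{\rm T}B'e\}\le(\kappa+2)\mathbb E\|Be\|^2.\tag{A.3}$$
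*If $\|B_m\|\le1$ for $m=1,\dots,M$, then*
$$\max_m\|B_me\|^2\le2\max_m\mathbb E\|B_me\|^2+O_p(M).\tag{A.4}$$

**Proof.** The within-cluster and between-cluster parts of the quadratic form are uncorrelated. Let $B_g$ denote the columns of $B$ for cluster $g$. By (A.1), the first part has variance at most $\sum_g\mathbb E(\|B_ge_g\|^2\|e_g\|^2)\le\kappa\mathbb E\|Be\|^2$. The second has variance at most $2\|\Omega^{1/2}B^{\rm T}B'\Omega^{1/2}\|_F^2\le2\mathbb E\|Be\|^2$. This proves (A.3).

If $X=\|B_me\|^2$ has mean $a>0$, then $(X-2a)_+\le(X-a)^2/(4a)$. Hence $\mathbb E(X-2a)_+\le(\kappa+2)/4$, which also holds when $a=0$. Summing over $m$ gives (A.4). □

The next lemma needs only lower tails of the loss. Its use of small-ball bounds and smoothing is in the spirit of Mendelson (2015) and Oliveira (2016).

**LEMMA A.2.** *Under Assumptions 1 and 2, with probability tending to one,*
$$R(w)\le48^2L(w)\quad\text{for all }w\in\mathcal W.\tag{A.5}$$
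*Moreover, $L^*/\xi\to1$ in probability, and $L(w)/R(w)\to1$ in probability for every nonrandom sequence $w\in\mathcal W$.*

**Proof.** By homogeneity, (A.5) follows if $\|d(x)\|>\sqrt\xi/48$ for all $x\in K$ with $R(x)=\xi$. Any such $x$ has $\|b(x)\|^2\ge\xi/2$ or $V(x)\ge\xi/2$.

*Step 1: large bias.* Let $\Pi$ project onto the span of the vectors $A_{(m)}\mu$. Its rank is at most $M$. By (A.4), uniformly over $x\in K$ with $\|b(x)\|^2\ge\xi/2$,
$$\|d(x)\|\ge\|\Pi d(x)\|\ge\|b(x)\|-\max_m\|\Pi P_{(m)}e\|\ge\sqrt{\xi/2}-O_p(\sqrt M).$$

*Step 2: large variance at a fixed point.* Fix $x\in K$ with $V(x)\ge\xi/16$. Represent $e_g$ in distribution as $(e_g'+e_g'')/2+s_gX_g$. Here $e'$ and $e''$ are independent copies of $e$, $X_g=(e_g'-e_g'')/2$, and the $s_g$ are independent signs.

Let $T=4\sqrt\kappa$, and let $B$ have columns $P_g(x)X_g1(\|X_g\|\le T)$. Then $\|B\|\le T$. We have $\mathbb E\|P_g(x)X_g\|^2=\mathbb E\|P_g(x)e_g\|^2/2$. By (A.1), Cauchy–Schwarz, and Markov's inequality,
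$$\mathbb E\{\|P_g(x)X_g\|^21(\|X_g\|>T)\}\le\sqrt\kappa\,T^{-1}\mathbb E\|P_g(x)e_g\|^2.$$
Thus $\|B\|_F^2$ is a sum of independent variables in $[0,T^2]$, with mean at least $V(x)/4\ge\xi/64$. Chernoff's bound gives $\Pr(\|B\|_F^2<\xi/128)\le\exp\{-\xi/(512T^2)\}$.

Condition on $e'$, $e''$, and the signs of the clusters with $\|X_g\|>T$. Then $d(x)$ equals $Bs$ plus a fixed vector. By (T3), for some $c_1>0$ depending only on $\kappa$,
$$\Pr\{\|d(x)\|\le\sqrt\xi/24\}\le3\exp(-c_1\xi).\tag{A.6}$$

*Step 3: uniformity.* Let $\nu$ be the uniform distribution on $K$, and set
$$\mathcal B=\{x\in K:V(x)\ge\xi/16,\ \|d(x)\|\le\sqrt\xi/24\}.$$
By (A.6) and Fubini's theorem, $\mathbb E\nu(\mathcal B)\le3\exp(-c_1\xi)$. For $t\ge1$, let $K_t=\{u\in K:\|d(u)\|\le t\sqrt\xi\}$. Markov's inequality gives $\Pr\{\nu(K_t)<1/2\}\le2t^{-2}$.

Suppose that some $x\in K$ has $V(x)\ge\xi/2$ and $\|d(x)\|\le\sqrt\xi/48$. Put $\theta=1/(48t)$. The triangle inequalities for $\|d(\cdot)\|$ and $V(\cdot)^{1/2}$ show that $(1-\theta)x+\theta K_t\subset\mathcal B$. Hence $\nu(\mathcal B)\ge\theta^M\nu(K_t)$. The probability that such an $x$ exists is therefore at most
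$$2t^{-2}+6(48t)^M\exp(-c_1\xi).$$
Since $M=o(\xi)$, letting $n\to\infty$ and then $t\to\infty$ completes the proof of (A.5).

*Step 4: the minimum loss.* For nonrandom $w$, (A.3) gives $\mathrm{var}\{L(w)\}\le CR(w)$. Hence $L(w)/R(w)\to1$ in probability.

Let $w^*$ minimize $R$ on $\mathcal W$. Its first-order condition is $\mathbb E\{d(w^*)^{\rm T}d(w)\}\ge\xi$ for all $w\in\mathcal W$. The centered version of $d(w^*)^{\rm T}d(w)$ is
$$\sum_mw_m\big[d(w^*)^{\rm T}P_{(m)}e-\mathbb E\{d(w^*)^{\rm T}P_{(m)}e\}\big]+b(w)^{\rm T}\Pi P(w^*)e.$$
Each bracket has variance at most $C\xi$ by (A.3), and $\mathbb E\|\Pi P(w^*)e\|^2\le M$. The display is therefore $O_p(\sqrt M)R(w)^{1/2}$, uniformly in $w$. With (A.5), this gives, uniformly,
$$\xi\le\{L(w^*)^{1/2}+O_p(\sqrt M)\}L(w)^{1/2}=\{1+o_p(1)\}\{\xi L(w)\}^{1/2}.$$
Since also $L^*\le L(w^*)$, we conclude that $L^*/\xi\to1$ in probability. □

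Call $e^{\rm T}Fz(w)$ a *cross term* if $w\in\mathcal W$ and $F$ is a finite, possibly empty, product of matrices $H(\cdot)$ and at most one matrix $D(\cdot)$, all evaluated at arbitrary points of $\mathcal W$.

**LEMMA A.3.** *Under Assumptions 1–3, there is a random variable $Z=O_p(\epsilon)$ such that every cross term satisfies $|e^{\rm T}Fz(w)|\le ZR(w)$.*

**Proof.** For $j\ge0$, let $\mathcal F_j$ consist of the products $h_0^{-j}H_{(m_1)}\cdots H_{(m_j)}$. These are at most $M^j$ block-diagonal matrices of norm at most one. Put
$$Z_j=\max_{F\in\mathcal F_j}\sup_{x\in K}|e^{\rm T}Fz(x)|.$$
We will show that
$$\mathbb EZ_j\le C\{(j+1)M\xi\}^{1/2}.\tag{A.7}$$
This suffices. A product of $j$ matrices $H(\cdot)$ lies in $h_0^j$ times the convex hull of $\mathcal F_j$. Also, $D(v)=\sum_{j\ge0}H(v)^j$. Every cross term is thus at most $\{R(w)/\xi\}^{1/2}\sum_jh_0^jZ_j$ in absolute value, and we may take $Z=\xi^{-1}\sum_jh_0^jZ_j$.

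*Step 1: decoupling.* We adapt the usual argument (Vershynin, 2018, Sect. 6.1). Let $\mathcal I$ contain each cluster independently with probability $1/2$. With subscripts denoting blocks,
$$e^{\rm T}Fz(x)=4\,\mathbb E_{\mathcal I}\sum_{g\in\mathcal I}e_g^{\rm T}F_{gg}\Big\{b_g(x)/2+\sum_{g'\notin\mathcal I}P_{gg'}(x)e_{g'}\Big\}.$$
Let $e'$ be an independent copy of $e$, and put $d'(x)=b(x)/2+P(x)e'$. For fixed $\mathcal I$, replacing $e_{g'}$ by $e'_{g'}$ for $g'\notin\mathcal I$ preserves the joint distribution of these sums. The resulting sum is the conditional mean of $e^{\rm T}Fd'(x)$ given $(e_g)_{g\in\mathcal I}$ and $(e'_g)_{g\notin\mathcal I}$. Jensen's inequality and (T1), applied given $e'$, yield
$$\mathbb EZ_j\le C\,\mathbb E\max_{F\in\mathcal F_j}f_F(\gamma),\qquad f_F(\gamma)=\sup_{x\in K}\Big|\sum_g\gamma_ge_g^{\rm T}F_{gg}d'_g(x)\Big|.$$

*Step 2: the maximum over $F$.* Given $e$ and $e'$, each $f_F$ is Lipschitz with constant
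$$Y=\sup_{x\in K}\Big\{\sum_g\|e_g\|^2\|d'_g(x)\|^2\Big\}^{1/2}.$$
By (A.2), its conditional mean is at most $\{\xi\sum_{g,l}\|e_g\|^2\|d'_g(x^l)\|^2\}^{1/2}$. This bound does not depend on $F$ and has expectation at most $\sqrt{M\xi}$. Hence (T2) gives
$$\mathbb EZ_j\le C\big(\sqrt{M\xi}+\sqrt{j\log M}\;\mathbb EY\big).\tag{A.8}$$

*Step 3: the Lipschitz constant.* Separate the clusters with $\|e_g\|>M^{1/8}$, and apply (A.1) and (A.2) to them. We obtain
$$\mathbb EY\le M^{1/8}\,\mathbb E\sup_{x\in K}\|d'(x)\|+CM^{3/8}\sqrt\xi.\tag{A.9}$$
By (T1),
$$\mathbb E\sup_{x\in K}\|d'(x)\|\le\sqrt\xi+C\,\mathbb E\sup_{x\in K}\Big\|\sum_g\gamma_gP_g(x)e'_g\Big\|.$$
Split the last sum according to whether $\|e'_g\|$ exceeds $T=M^{1/4}$. By (A.1),
$$\mathbb E\{\|P_g(x)e'_g\|^21(\|e'_g\|>T)\}\le\kappa T^{-2}\,\mathbb E\|P_g(x)e'_g\|^2.$$
So, by (A.2), the clusters exceeding $T$ contribute at most $\sqrt{\kappa M\xi}/T$.

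The remaining sum is $B(x)\gamma$, where $B(x)$ has columns $P_g(x)e'_g1(\|e'_g\|\le T)$ and $\|B(x)\|\le T$. Let $\mathcal N\subset K$ be a $1/2$-net of $K$, in the norm with unit ball $K$, with at most $5^M$ points. Then $\sup_K\|B(x)\gamma\|\le2\max_{\mathcal N}\|B(x)\gamma\|$.

Because $\exp(u)\le1+2u$ on $[0,1]$, we have $\mathbb E\exp\{\|B(x)\|_F^2/T^2\}\le\exp(2\xi/T^2)$. It follows that
$$\mathbb E\max_{x\in\mathcal N}\|B(x)\|_F^2\le2\xi+T^2M\log5.$$
By (T2), the remaining sum contributes at most $C(\sqrt\xi+T\sqrt M)$.

Since $M\le\xi$, these bounds give $\mathbb E\sup_K\|d'(x)\|\le CM^{1/4}\sqrt\xi$. Then (A.9) gives $\mathbb EY\le CM^{3/8}\sqrt\xi$. As $M^{3/8}\sqrt{\log M}\le C\sqrt M$, (A.8) implies (A.7). □

## A.2. PROOF OF THEOREM 1

Put $D_m=(I-H_{(m)})^{-1}$, $Q_m=D_m-I$, and
$$\widetilde d_m=e-D_mA_{(m)}y=-D_mA_{(m)}\mu+D_m(P_{(m)}-H_{(m)})e.\tag{A.10}$$
Let $\widetilde d(x)=\sum_mx_m\widetilde d_m$ and $\widetilde R(x)=\mathbb E\|\widetilde d(x)\|^2$. Then $\mathcal J(w)=\|e-\widetilde d(w)\|^2$. We can write $\widetilde d(x)=\widetilde b+Be$, where $B$ has zero diagonal blocks. Independence across clusters gives
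$$\mathbb E\{e^{\rm T}\widetilde d(x)\}^2=\widetilde b^{\rm T}\Omega\widetilde b+\mathrm{tr}(B\Omega B^{\rm T}\Omega)+\mathrm{tr}(B\Omega B\Omega)\le2\widetilde R(x).\tag{A.11}$$

**Proof of part (a).** For large $n$, $\bar h\le1/2$. Then $\|Q_m\|\le2\bar h\le1$ and $\mathbb E\|Q_mA_{(m)}e\|^2\le\|Q_m\|_F^2\le4\bar h\bar k$. For $w\in\mathcal W$,
$$\widetilde d(w)-d(w)=-\sum_mw_mQ_mA_{(m)}y.$$
By (A.4), (3), and (4),
$$\sup_{w\in\mathcal W}\|\widetilde d(w)-d(w)\|^2\le8\bar h^2\eta+16\bar h\bar k+O_p(M)=o_p(\xi).$$
Convexity likewise gives $\sup_w\mathbb E\|\widetilde d(w)-d(w)\|^2=o(\xi)$. Hence $\widetilde R(w)/R(w)\to1$ uniformly.

Apply (A.2) with $\widetilde R$ in place of $R$, and use (A.11). This gives $|e^{\rm T}\widetilde d(w)|\le O_p(\sqrt M)\widetilde R(w)^{1/2}=o_p(1)R(w)$ uniformly. By (A.5), $\mathcal J(w)-\|e\|^2=\{1+o_p(1)\}L(w)$ uniformly on $\mathcal W$, which proves the claim. □

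**Proof of part (b).** Choose multiples $N$ of four with $N\to\infty$ and $n^{1/4}/N^2\to c$. Then $N=O(n^{1/8})$. Let $s$ and $s'$ be unit vectors whose first $N$ entries are $\pm N^{-1/2}$ and whose other entries are zero. Choose the signs so that $\mathbf 1$, $s$, and $s'$ are mutually orthogonal.

Let $\lambda=n^{3/8}$. Model 1 has regressors $\mathbf 1+\lambda s$ and $s'$. Model 2 has the single regressor $\mathbf 1-\lambda s$. Put $a=\lambda^2/(n+\lambda^2)\sim n^{-1/4}$ and $\lambda_1=(1-a)\lambda$. Since $\mu=\mathbf 1$,
$$A_{(1)}\mu=a\mathbf 1-\lambda_1s,\qquad A_{(2)}\mu=a\mathbf 1+\lambda_1s.$$
Therefore, uniformly in $w$,
$$L(w)^{1/2}=\{na^2+(w_1-w_2)^2\lambda_1^2\}^{1/2}+O_p(1).\tag{A.12}$$
As $V(w)\le2$, we get $\xi\sim n^{1/2}$ and $\eta\sim n^{3/4}$. Also $L^*=n^{1/2}\{1+o_p(1)\}$.

Uniformly in $i$, the $i$th diagonal entry of $P_{(1)}$ is $N^{-1}1(i\le N)+O(n^{-1/4})$, and that of $P_{(2)}$ is $O(n^{-1/4})$. Thus $\bar h\sim1/N$ and $\bar h^2\eta/\xi\to c$. The noise term in (A.10) has bounded mean square, so
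$$\widetilde d_1=-a\mathbf 1+\frac N{N-1}\lambda_1s+r_1,\qquad \widetilde d_2=-a\mathbf 1-\lambda_1s+r_2,\qquad \mathbb E\|r_m\|^2=O(n^{1/4}).$$
In particular, $\widetilde R(w)/R(w)\to1+c/4$ at $w=(1/2,1/2)$.

Let $\Delta=\widetilde d_1-\widetilde d_2$ and $q=(2N-1)/(N-1)$. By (A.11), $e^{\rm T}\Delta=O_p(n^{3/8})$. The unconstrained minimizer of $\mathcal J$ in $w_1$ is
$$\frac{(e-\widetilde d_2)^{\rm T}\Delta}{\|\Delta\|^2}=\frac{q\lambda_1^2+O_p(n^{1/2})}{q^2\lambda_1^2+O_p(n^{1/2})}=\frac1q+O_p(n^{-1/4}).$$
It lies in $(0,1)$ with probability tending to one. Hence
$$\widehat w_1-\widehat w_2=-\frac1{2N-1}+O_p(n^{-1/4})=-\frac{1+o_p(1)}{2N}.$$
Substitution in (A.12) gives $L(\widehat w_{\rm JMA})/L^*=\{1+n^{1/4}/(4N^2)\}\{1+o_p(1)\}$. □

## A.3. PROOF OF THEOREM 2

For $v,w\in\mathcal W$, write $H_v=H(v)$, and similarly $H_w$, $d_v$, $d_w$, $z_v$, and $z_w$. Put $\zeta=D(v)z_v$. Then
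$$A(v)y=e-d_v=(I-H_v)e-z_v,\qquad \widetilde e(v)=e-\zeta.$$
The derivative of $\mathcal S(\cdot\mid v)$ at $v$ in direction $w-v$ is $-2\Phi(v,w)$, where
$$\Phi(v,w)=(e-d_v)^{\rm T}(d_w-d_v)-(e-\zeta)^{\rm T}(H_w-H_v)(e-\zeta).$$
Thus $\Phi(\widehat w_{\rm SMA},w)\le0$ for all $w\in\mathcal W$. Since $d_w-d_v=(H_w-H_v)e+z_w-z_v$, the terms $e^{\rm T}(H_w-H_v)e$ cancel, leaving
$$\Phi(v,w)=L(v)-d_v^{\rm T}d_w-\zeta^{\rm T}(H_w-H_v)\zeta+e^{\rm T}(z_w-z_v)+2e^{\rm T}(H_w-H_v)D(v)z_v.\tag{A.13}$$

Suppose that, for some $\beta\in[0,1/2]$,
$$H_w-H_v\preceq\beta(I-H_v)^2.\tag{A.14}$$
Then $\zeta^{\rm T}(H_w-H_v)\zeta\le\beta\|z_v\|^2\le\beta\{L(v)-2e^{\rm T}H_vz_v\}$. Lemma A.3 and (A.13) give
$$\Phi(v,w)\ge(1-\beta)L(v)-d_v^{\rm T}d_w-CZ\{R(v)+R(w)\}.\tag{A.15}$$
Take $v=\widehat w_{\rm SMA}$ and $t=1-\beta$. Using $d_v^{\rm T}d_w\le tL(v)/2+L(w)/(2t)$ and (A.5), we obtain, with probability tending to one,
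$$(t/2-CZ)L(v)\le\{1/(2t)+CZ\}L(w).\tag{A.16}$$
Hence $L(\widehat w_{\rm SMA})\le\{(1-\beta)^{-2}+O_p(\epsilon)\}L(w)$, uniformly over the pairs $(w,\beta)$ satisfying (A.14).

**Proof of part (a).** If $\beta=h(w)\le1/2$, then
$$\beta(I-H_v)^2-(H_w-H_v)=(\beta I-H_w)+(1-2\beta)H_v+\beta H_v^2\succeq0.$$
So (A.14) holds for every $v$. □

**Proof of part (b).** Under (i), (A.14) holds for all $v$ and $w$ with
$$\beta=(1-h_0)^{-2}\max_{m,s}\|H_{(m)}-H_{(s)}\|\to0.$$
Take $w$ to minimize $L$. Under (ii), apply (8) at $w_n$ and note that $L(w_n)/L^*\to1$ in probability by Lemma A.2. □

## A.4. PROOF OF THEOREM 3

**Proof of part (a).** Keep the notation of Appendix A.3, and let $t=1-\bar h$. The first-order condition for $v=\widehat w_{\rm R}$ is $\Phi^{\rm R}(v,w)\le0$ for all $w\in\mathcal W$, where
$$\Phi^{\rm R}(v,w)=(e-\zeta)^{\rm T}(d_w-d_v)-(e-\zeta)^{\rm T}(H_w-H_v)(I+tH_v)(e-\zeta).$$
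Using $z_v=(I-H_v)\zeta$, expand this as $T_1+T_2+T_3$, with
$$\begin{aligned}
T_1&=t\{\|H_ve\|^2-(H_ve)^{\rm T}H_we\},\\
T_2&=\zeta^{\rm T}(I-H_w)\zeta-\zeta^{\rm T}z_w-t(H_w\zeta)^{\rm T}H_v\zeta+t\|H_v\zeta\|^2,\\
T_3&=e^{\rm T}(z_w-z_v)+t\,e^{\rm T}(H_w-H_v)H_v\zeta+e^{\rm T}(I+tH_v)(H_w-H_v)\zeta.
\end{aligned}$$
Here $T_3$ is a linear combination of cross terms with bounded coefficients. Since $t\le1$,
$$T_1\ge\frac t2\|H_ve\|^2-\frac1{2t}\|H_we\|^2.$$
Let $B=\bar hI-H_w$, so that $0\preceq B\preceq I$. Substituting $H_w=(1-t)I-B$ gives the identity
$$T_2-\frac t2\|z_v\|^2+\frac1{2t}\|z_w\|^2=\frac1{2t}\|t\zeta-z_w\|^2+t^2\zeta^{\rm T}H_v\zeta+\frac t2\|(H_v+B)\zeta\|^2+\zeta^{\rm T}\Big(B-\frac t2B^2\Big)\zeta.$$
Every term on the right is nonnegative, whether or not $H_v$ and $H_w$ commute.

Finally, $L(v)=\|H_ve\|^2+\|z_v\|^2+2e^{\rm T}H_vz_v$, and likewise for $w$. By Lemma A.3 and $t\ge1-h_0$,
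$$\Phi^{\rm R}(v,w)\ge\frac t2L(v)-\frac1{2t}L(w)-CZ\{R(v)+R(w)\}.$$
With (A.5), this yields (A.16) for $v=\widehat w_{\rm R}$ and all $w\in\mathcal W$. Take $w$ to minimize $L$. □

**Proof of part (b).** Order the models by size. Put $P_{(0)}=0$, $P_{(M+1)}=I$, and $\Pi_j=P_{(j)}-P_{(j-1)}$ for $j=1,\dots,M+1$. These are mutually orthogonal projections, and
$$P(w)=\sum_j\lambda_j\Pi_j,\qquad\lambda_j=\sum_{m\ge j}w_m.$$
This identifies $\mathcal W$ with the nonincreasing sequences having $\lambda_1=1$ and $\lambda_{M+1}=0$.

Let $v=\widehat w_{\rm SMA}$ correspond to $(a_j)$, and let a loss minimizer $w$ correspond to $(\lambda_j)$. Define the truncated reflection
$$\lambda_j'=\min\{1,\max(0,2\lambda_j-a_j)\}.$$
The number $(a_j+\lambda'_j)/2$ is the median of $a_j/2$, $\lambda_j$, and $(1+a_j)/2$. It is nonincreasing in $j$, with end values one and zero, and so corresponds to some $u\in\mathcal W$.

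Let $x=2u-v$. Then $P(x)=\sum_j\lambda_j'\Pi_j\preceq P_{(M)}$, so $H(x)\preceq\bar hI$. Also $\lambda_j'\le2\lambda_j$ and $1-\lambda_j'\le2(1-\lambda_j)$. Thus $R(x)\le4R(w)$, and $R(u)\le R(v)/2+2R(w)$ by convexity.

Identity (A.13) is affine in its second argument, so it holds at $x$, and $\Phi(v,x)=2\Phi(v,u)\le0$. Condition (A.14) holds at $x$ with $\beta=\bar h$. After substituting $x=2u-v$, all cross terms involve only $u$ and $v$. The derivation of (A.15) therefore gives
$$(1-\bar h)L(v)\le d(v)^{\rm T}d(x)+CZ\{R(v)+R(w)\}.\tag{A.17}$$
By orthogonality,
$$\begin{aligned}
d(v)^{\rm T}d(x)-L(w)={}&\sum_j(a_j\lambda_j'-\lambda_j^2)\|\Pi_je\|^2\\
&+\sum_j\{(1-a_j)(1-\lambda_j')-(1-\lambda_j)^2\}\|\Pi_j\mu\|^2-e^{\rm T}\sum_jc_j\Pi_j\mu,
\end{aligned}$$
where $c_j=a_j(1-\lambda_j')+\lambda_j'(1-a_j)-2\lambda_j(1-\lambda_j)$.

The first two sums are nonpositive. This follows from $a\max(0,2\lambda-a)\le\lambda^2$, applied to $(a_j,\lambda_j)$ and to $(1-a_j,1-\lambda_j)$.

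Moreover, $|c_j|\le(1-a_j)+2(1-\lambda_j)$. So $\sum_jc_j\Pi_j\mu$ has norm at most $R(v)^{1/2}+2R(w)^{1/2}$, and it lies in a fixed space of dimension at most $M+1$. The last term is thus $O_p(\epsilon)\{R(v)+R(w)\}$. Combining this with (A.17) and (A.5),
$$(1-\bar h)L(v)\le L(w)+O_p(\epsilon)\{L(v)+L(w)\},$$
which proves the claim. □

## A.5. PROOFS OF THEOREM 4 AND COROLLARY 1

**Proof of Theorem 4.** Choose $\theta\in(0,1/2)$ with $(1-2\theta)^2>\rho(\sqrt\alpha+\theta)^2$. Draw independently
$$\mu\sim N(0,\tau\Sigma),\qquad e\sim N\{0,(1-\tau)\Sigma\},$$
where $\tau$ is either $\tau_0=(M/N)^{1/2}$ or $\tau_1=1-\theta^2$. In both cases $y\sim N(0,\Sigma)$. Hence the event $E=\{\|\widehat\mu\|\le\theta\sqrt N\}$ has the same probability $p$ in both. Let $E'=\{\|\widehat\mu-\mu\|^2>\rho L^*\}$.

Under $\tau_0$, we have $\|\mu\|=o_p(\sqrt N)$. The smallest model satisfies $\|P_{(m)}y\|=o_p(\sqrt N)$, so $L^*=o_p(N)$. Outside $E$, $\|\widehat\mu-\mu\|\ge\{\theta-o_p(1)\}\sqrt N$. Therefore $\Pr(E')\ge1-p-o(1)$.

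Under $\tau_1$, $\|y\|/\sqrt N\to1$ and $\|e\|/\sqrt N\to\theta$ in probability. Let $w$ minimize $\mathrm{tr}\{A(w)^2\Sigma\}$. This trace is the mean of $\|A(w)y\|^2$, whose variance is at most $2N$. Hence
$$\sqrt{L^*}\le\|A(w)y\|+\|e\|\le\{\sqrt\alpha+\theta+o_p(1)\}\sqrt N.$$
On $E$,
$$\|\widehat\mu-\mu\|\ge\|y\|-\|e\|-\|\widehat\mu\|\ge\{1-2\theta-o_p(1)\}\sqrt N.$$
Therefore $\Pr(E')\ge p-o(1)$. For each $n$, one of the two values of $\tau$ thus gives $\Pr(E')\ge1/2-o(1)$.

It remains to choose a nonrandom mean for which Assumption 2 holds. By Chebyshev's inequality, with probability $1-O(M/N)$,
$$\|\mu\|^2\le2\tau N\quad\text{and}\quad\mu^{\rm T}A_{(m)}\mu\ge\tau\{\mathrm{tr}(A_{(m)}\Sigma)-N/4\}\ \text{ for all }m.\tag{A.18}$$
Some fixed $\mu$ satisfying (A.18) therefore has $\Pr(E'\mid\mu)\ge1/2-o(1)$. Consider any $w\in\mathcal W$. If $\mathrm{tr}\{P(w)\Sigma\}\ge N/2$, Cauchy–Schwarz gives
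$$R(w)\ge(1-\tau)\,\mathrm{tr}\{P(w)^2\Sigma\}\ge(1-\tau)N/4.$$
Otherwise (A.18) gives $\mu^{\rm T}A(w)\mu\ge\tau N/4$, and so
$$R(w)\ge\|A(w)\mu\|^2\ge(\tau N/4)^2/\|\mu\|^2\ge\tau N/32.$$
Thus $\xi\ge N\min(\tau,1-\tau)/32$. Since $\bar\sigma^2=1-\tau\le1$, Assumption 2 holds for both values of $\tau$. Assumption 1 holds with $\kappa=3$, and $\sigma_n^2=1-\tau\ge\theta^2$ for large $n$. □

**Proof of Corollary 1.** Theorem 3 gives the upper bounds. For the lower bounds, let the columns $u_1,\dots,u_G$ of $U$ be the normalized cluster indicators. Take $N=G$ and $\Sigma=UU^{\rm T}$.

Each frequency $j\in\{1,\dots,\lfloor(G-1)/2\rfloor\}$ supplies two regressors, namely $U$ times the vectors $\{\cos(2\pi jg/G)\}_{g\le G}$ and $\{\sin(2\pi jg/G)\}_{g\le G}$. These regressors are mutually orthogonal and orthogonal to $U\mathbf 1$. The projection onto one pair has $g$th diagonal block $(2/G)u_gu_g^{\rm T}$.

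Let $q=\lceil\log G\rceil$, $l=\lfloor hq\rfloor$, and $J=\lfloor(G-1)/(2q)\rfloor$. Form $q$ disjoint groups of $J$ frequencies. For $m\le q$, model $m$ uses groups $m,\dots,m+l-1$ modulo $q$. Model $q+1$ uses only $U\mathbf 1$. For large $n$, $\bar h=2Jl/G\le h$.

Equal weights on the first $q$ models give $P(w)=(l/q)\Pi$, where $\Pi\preceq\Sigma$ is a projection of rank $2Jq\ge G-2q$. Hence
$$\mathrm{tr}\{A(w)^2\Sigma\}/G\le(1-l/q)^2+2q/G\to(1-h)^2.$$
By Theorem 4, no ratio below $(1-h)^{-2}$ can be guaranteed.

For the nested case, let model 1 use $U\mathbf 1$, and let model 2 add $\lfloor(hG-1)/2\rfloor$ frequencies. Then $\bar h=k_2/G\le h$ and $\mathrm{tr}(A_{(2)}\Sigma)/G\to1-h$. By Theorem 4, no ratio below $(1-h)^{-1}$ can be guaranteed. □
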